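# Pareto-improving proximal-type methods for monotone weak vector variational inequality problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a proximal-type method for weak vector variational inequality problems with a continuous cone-monotone operator on a reflexive Banach space. Every step strictly improves all criteria. If the scalarized problems have solutions in a common ball, in particular if the feasible set is bounded, the whole sequence converges in norm to a solution. The operator need not be a derivative, and the scalarized problems need not share a solution. Convergence is enforced by a hysteresis term in the subproblem. When the operator values are compact, as they are for finitely many criteria, a variant with constant step size and non-strict improvements also has residual $O(1/k)$. For Lipschitz problems on bounded subsets of a Hilbert space, we reach residual $\varepsilon$ by improvements alone with $O(1/\varepsilon)$ operator evaluations, whatever the number of criteria.

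**MSC:** 90C29; 47J20; 47H05; 65K15

**Keywords:** vector variational inequality problems; proximal-type method; Pareto improvement; Banach spaces; play operator; strong convergence

## 1 Introduction

The proximal point algorithm of Martinet [1] and Rockafellar [2] converges weakly to a zero of a maximal monotone operator on a Hilbert space whenever a zero exists. Norm convergence can fail [3]. Bonnel, Iusem and Svaiter [4] extended the algorithm to convex vector optimization. Their scalarization weights may change at every step, and each step must improve all objectives. This descent property distinguishes a vector method from a fixed scalarization, which may sacrifice one criterion to another. It also drives their proof of weak convergence, since it makes the level sets nested.

Vector variational inequalities, introduced by Giannessi [5] and surveyed in [6], replace the derivative of the objective by a general operator $T$. Chen [7] proposed a proximal-type method for the monotone problem in finite dimensions. Pu, Wang and Chen [8] extended it to Banach spaces by means of Bregman functions, with arbitrary weights. However, the proof of [8, Theorem 3.2] uses a weak solution as a solution of every scalarized problem. Such a common solution rarely exists, and without it their iterates can cycle away from the solution set (Example 3.1(a)).

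The descent requirement of [4] has a natural meaning here: $z$ improves on $x$ if every criterion favors the motion along the whole segment from $x$ to $z$. But there are no level sets, and the relation is not transitive. In the plane, with two affine criteria, the implicit steepest descent method improves both criteria at every step and still diverges (Example 3.1(b)). For skew-symmetric bilinear preferences, which give monotone problems, even the efficient points can be unreachable by improvements [9]. So one must ask whether improvements can be made to converge to a weak solution at all.

We show that they can. Let $T$ be continuous and cone-monotone on a closed convex subset of a reflexive space, and suppose that the scalarized problems have solutions within distance $R$ of the starting point.

- A proximal-type method with line search makes only strict improvements and converges in norm to a weak solution (Theorem 3.2). The criteria space is any Banach space ordered by a cone with interior. No compactness, Lipschitz condition or weak continuity of the duality mapping is needed.
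- If each $T(x)$ is a compact operator, a variant with any constant step size $c$ makes non-strict improvements, converges in norm, and has residual at most $4R/(ck)$ (Theorem 3.3). The residual is measured in the equivalent norm fixed in Section 2. The constant does not depend on the spaces or the cone, which is the kind of mesh independence that motivates [8].
- For Lipschitz problems on bounded subsets of a Hilbert space, an explicit method reaches residual $\varepsilon$ by improvements with the optimal order of operator evaluations (Theorem 3.4).

To our knowledge, no convergent descent method was known for general monotone vector variational inequalities.

Several ingredients are borrowed. The anchor is Halpern's [10], and its $O(1/k)$ rate for one operator in Hilbert space is known [11, 12]. Our energy extends the Lyapunov function of anchor acceleration; see Suh, Park and Ryu [13], who also choose the anchor coefficient adaptively. Giving the weight to the least improved criterion goes back to Fliege and Svaiter [14].

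The new ingredient is a family of markers that trail the iterates at distances at most $2^{-n}$, like the play operators of hysteresis theory [15]. Moving a marker consumes energy in proportion to the distance moved in the dual space. Hence all markers converge, and so do the iterates, although no solution is singled out in advance. The idea of forcing convergence by successive linear constraints occurs in the game of Malý and Zelený [16] and Deville and Matheron [17]; we do not use their results.

Section 2 fixes the setting and collects auxiliary facts. Section 3 presents and analyzes the methods. Section 4 contains concluding remarks.

## 2 Preliminaries

Let $X$ be a real reflexive Banach space and $X_0\subset X$ a nonempty closed convex set, with normal cone $N(x)$ at $x\in X_0$. Let $Y$ be a real Banach space, $C\ne Y$ a closed convex cone, and $e\in\operatorname{int}C$. Write $y\le_C y'$ if $y'-y\in C$, and put

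$$C^0=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \langle\lambda,e\rangle=1\},\qquad \sigma(y)=\max_{\lambda\in C^0}\langle\lambda,y\rangle .$$

The set $C^0$ is convex, bounded and weak\*-compact. The function $\sigma$ is continuous and sublinear, and $\partial\sigma(y)$ is the set of maximizers. Moreover, $\sigma(y)\le0$ exactly when $y\in-C$, and $\sigma(y)<0$ exactly when $y\in-\operatorname{int}C$.

Throughout, $T:X_0\to\mathcal L(X,Y)$ is continuous in the operator norm and *$C$-monotone*, that is, $(T(x)-T(z))(x-z)\in C$ for $x,z\in X_0$. Thus $T_\lambda(x)=\lambda\circ T(x)\in X^*$ is monotone in $x$ for each $\lambda\in C^0$. The problem is to find $\bar x\in X_0$ such that

$$\text{(WVVI)}\qquad T(\bar x)(z-\bar x)\notin-\operatorname{int}C\quad\forall z\in X_0 .$$

Its solution set is denoted by $\bar X$. By separation, $\bar X$ is the union over $\lambda\in C^0$ of the solution sets $\bar X_\lambda$ of the scalarized problems $0\in T_\lambda(x)+N(x)$.

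**Definition 2.1** A point $z\in X_0$ is an *improvement* of $x\in X_0$ if $T(z)(z-x)\in-C$. It is a *strict improvement* if $T(z)(z-x)\in-\operatorname{int}C$.

By monotonicity, the same inclusion then holds for $T(u)(z-x)$ at every $u$ in the segment $[x,z]$. If $T$ is the derivative of $F$, it follows that $F(z)\le_CF(x)$.

**Definition 2.2** A *residual* at $x\in X_0$ with weight $\lambda\in C^0$ is an element $w\in T_\lambda(x)+N(x)$.

Every such residual satisfies

$$\langle w,z-x\rangle\le\langle T_\lambda(x),z-x\rangle\le\langle T_\lambda(z),z-x\rangle\quad\forall z\in X_0. \tag{2.1}$$

**Lemma 2.1** *If $x_j\to\bar x$ in norm and there are residuals $w_j$ at $x_j$ with $\|w_j\|\to0$, then $\bar x\in\bar X$.*

*Proof* By (2.1), $\sigma(T(x_j)(z-x_j))\ge\langle w_j,z-x_j\rangle$. Hence $\sigma(T(\bar x)(z-\bar x))\ge0$ for all $z\in X_0$. □

After a translation, the starting point is $x_0=0\in X_0$. Our solvability assumption is the following.

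**(H)** There is $R\ge0$ such that every $\bar X_\lambda$, $\lambda\in C^0$, contains a point of norm at most $R$.

It holds if $X_0$ is bounded. It also holds if $\bar X$ is bounded and every scalarized problem is solvable. Taking $z\in\bar X_\lambda$ in (2.1), we see that under (H) every residual $w$ at $x$ satisfies

$$\langle w,x\rangle\ge-R\|w\|. \tag{2.2}$$

Every reflexive space has an equivalent norm such that it and its dual norm are locally uniformly convex [18, Chapters II and VII]. We fix such a norm; in a Hilbert space, or in $L^p$ with $1<p<\infty$, the usual one will do. The choice affects neither norm convergence, nor Definition 2.1, nor the validity of (H). The normalized duality mapping $J:X\to X^*$ is then a strictly monotone homeomorphism, and $J^{-1}$ is the gradient of $\frac12\|\cdot\|^2$ on $X^*$. For sequences and nets,

$$\langle Ju_\alpha-Ju,u_\alpha-u\rangle\to0\quad\Longrightarrow\quad u_\alpha\to u. \tag{2.3}$$

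**Lemma 2.2** *Let $B:X_0\to X^*$ be continuous and monotone, $\varphi:X\to\mathbb R$ convex and Lipschitz, and $z\in X$. There is exactly one $x\in X_0$ with*

$$0\in B(x)+\partial\varphi(x)+N(x)+J(x-z).$$

*Let $x_\alpha$ be the solutions for a net of such data $(B_\alpha,\varphi_\alpha,z_\alpha)$. If $B_\alpha(x)\to B(x)$ and $z_\alpha\to z$ in norm, and $\varphi_\alpha\to\varphi$ uniformly, then $x_\alpha\to x$ in norm.*

*Proof* By [19], $B+N$ is maximal monotone, it remains so after adding the everywhere defined $\partial\varphi$, and the sum of a maximal monotone operator and $J(\cdot-z)$ is surjective. Uniqueness follows from strict monotonicity of $J$.

Put $u_\alpha=x_\alpha-z_\alpha$ and $u=x-z$. Adding the two variational inequalities and using monotonicity of $B_\alpha$ gives

$$\langle Ju_\alpha-Ju,x_\alpha-x\rangle\le\|B_\alpha(x)-B(x)\|\,\|x_\alpha-x\|+2\sup|\varphi_\alpha-\varphi|.$$

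Therefore $(\|u_\alpha\|-\|u\|)^2\le\langle Ju_\alpha-Ju,u_\alpha-u\rangle\le o(1)(1+\|u_\alpha\|)$. So $u_\alpha$ is eventually bounded, and (2.3) applies. □

**Lemma 2.3** [20] *Let $P$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\Phi:P\times P\to\mathbb R$ be continuous in its first argument, affine in its second, and zero on the diagonal. Then some $\pi\in P$ satisfies $\Phi(\pi,\pi')\le0$ for all $\pi'\in P$.*

**Definition 2.3** For $v,x\in X$ and $\delta\ge0$, let

$$\Pi_\delta(v,x)=\operatorname{argmin}\{\tfrac12\|u\|^2-\langle Jv,u\rangle:\ \|u-x\|\le\delta\}.$$

This is the Bregman, or generalized [21], projection of $v$ onto the ball of radius $\delta$ about $x$.

**Lemma 2.4** *(i) The map $x\mapsto J\Pi_\delta(v,x)$ is continuous and monotone.*

*(ii) Let $\|v-x\|\le\delta$, $x^+\in X$, $v^+=\Pi_\delta(v,x^+)$ and $q=Jv^+-Jv$. For every $t\ge0$,*

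$$\langle q,x^++t(x^+-x)\rangle\ge\tfrac12\|v^+\|^2-\tfrac12\|v\|^2+\delta\|q\|.$$

*Proof* The optimality condition for $u=\Pi_\delta(v,x)$ is

$$\|x-u\|\le\delta,\qquad\langle Ju-Jv,x-u\rangle=\delta\|Ju-Jv\|. \tag{2.4}$$

Let $u'=\Pi_\delta(v,x')$. By (2.4), $\langle Ju-Jv,(x-u)-(x'-u')\rangle\ge0$, and the same holds with primed and unprimed points exchanged. Adding, we obtain

$$\langle Ju-Ju',x-x'\rangle\ge\langle Ju-Ju',u-u'\rangle\ge0 .$$

This proves monotonicity. If $x'\to x$, then $u'$ stays bounded, so (2.3) gives $u'\to u$. This proves (i).

In (ii), $\Pi_\delta(v,x)=v$, so $\langle q,x^+-x\rangle\ge0$ by (i). By (2.4), $\langle q,x^+\rangle=\langle q,v^+\rangle+\delta\|q\|$. Finally, $\langle q,v^+\rangle\ge\|v^+\|^2-\|v\|\|v^+\|\ge\frac12\|v^+\|^2-\frac12\|v\|^2$. □

## 3 Main results

For $n\ge1$ and $k\ge0$, put $\kappa_n=1/(n(n+1))$, and let $\delta_{n,k}=2^{-n}$ if $n\le k$ and $\delta_{n,k}=0$ otherwise. Note that $\sum_n\kappa_n=1$. To a sequence $\{x_k\}$ with $x_0=0$ we attach *markers* $v_k=(v_k^n)_{n\ge1}$ by

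$$v_0^n=0,\qquad P_k^n(x)=\Pi_{\delta_{n,k}}(v_k^n,x),\qquad v_{k+1}^n=P_k^n(x_{k+1}). \tag{3.1}$$

Then $\|v_k^n-x_k\|\le\delta_{n,k}$ for all $n$ and $k$. Define

$$M_k(x)=\sum_n\kappa_nJP_k^n(x),\qquad V_k(x)=\sum_n\kappa_n\delta_{n,k}\|JP_k^n(x)-Jv_k^n\|.$$

Only $k$ markers have to be stored, because the terms of $M_k(x)$ with $n>k$ add up to $Jx/(k+1)$. By Lemma 2.4, $M_k$ is continuous and monotone.

Both of our proximal methods choose $x^+\in X_0$ and $g\in X^*$ with

$$cg+J\bigl(x^+-(1-\beta)x_k\bigr)+\beta M_k(x^+)=0, \tag{3.2}$$

where $c>0$ is the step size and $\beta\in[0,1]$. We abbreviate $d=x^+-x_k$ and $v^+=(P^n_k(x^+))_n$, and $s^+=c/\beta$ when $\beta>0$.

For $x\in X$, $y\in X^*$ and a bounded family $v=(v^n)$, define the *energy*

$$E(x,y,v)=\tfrac12\|y+m\|^2+\langle y,x\rangle+\tfrac12\sum_n\kappa_n\|v^n\|^2,\qquad m=\sum_n\kappa_nJv^n .$$

Jensen's inequality gives $\sum_n\kappa_n\|v^n\|^2\ge\|m\|^2$, and hence

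$$E(x,y,v)\ge\tfrac14\|y\|^2+\langle y,x\rangle. \tag{3.3}$$

**Proposition 3.1** *Suppose that (3.2) holds with $\beta>0$. For all $s\ge0$ and $w\in X^*$,*

$$E(x^+,s^+g,v^+)+V_k(x^+)\le E(x_k,sw,v_k)+\frac1\beta\Bigl[s\langle w-g,d\rangle-(s^+-s-c)\langle g,d\rangle\Bigr].$$

*Proof* Put $y=sw$, $y^+=s^+g$, $m=\sum_n\kappa_nJv_k^n=M_k(x_k)$, $m^+=M_k(x^+)$, and

$$\xi=x_k+d/\beta=x^++(1/\beta-1)d .$$

Dividing (3.2) by $\beta$ gives

$$y^++m^+=-J\xi. \tag{3.4}$$

So the gradient of $\frac12\|\cdot\|^2$ at $y^++m^+$ is $-\xi$. By convexity,

$$\tfrac12\|y^++m^+\|^2+\langle y^+,\xi\rangle+\langle m^+-m,\xi\rangle\le\tfrac12\|y+m\|^2+\langle y,\xi\rangle .$$

Here $\langle y,\xi\rangle=\langle y,x_k\rangle+\beta^{-1}s\langle w,d\rangle$ and $\langle y^+,\xi\rangle=\langle y^+,x^+\rangle+\beta^{-1}(s^+-c)\langle g,d\rangle$. Lemma 2.4(ii), with $t=1/\beta-1$, gives

$$\langle m^+-m,\xi\rangle\ge\tfrac12\sum_n\kappa_n\bigl(\|P_k^n(x^+)\|^2-\|v_k^n\|^2\bigr)+V_k(x^+).$$

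Substituting these three relations proves the claim. □

**Proposition 3.2** *Let $x_k\in X_0$, $w_k\in X^*$ and $s_k,\theta_k\ge0$. Put $E_k=E(x_k,s_kw_k,v_k)$, with markers given by (3.1). Suppose that*

$$E_{k+1}+V_k(x_{k+1})+\theta_{k+1}\le E_k+\theta_k\quad\forall k, \tag{3.5}$$

*and that, for some $R\ge0$,*

$$\langle w_k,x_k\rangle\ge-R\|w_k\|\quad\text{for infinitely many }k. \tag{3.6}$$

*Then $\{x_k\}$ converges in norm and $\{s_kw_k\}$ is bounded.*

*Proof* By (3.3) and (3.6), $E_k\ge-R^2$ for infinitely many $k$. Thus $\sum_kV_k(x_{k+1})\le E_0+\theta_0+R^2$. For each fixed $n$ it follows that

$$\sum_{k\ge n}\|Jv_{k+1}^n-Jv_k^n\|<\infty .$$

So $Jv_k^n$, and with it $v_k^n$, converges in norm as $k\to\infty$. Since $\|x_k-v_k^n\|\le2^{-n}$, we have $\limsup_{j,k\to\infty}\|x_j-x_k\|\le2^{1-n}$. As $n$ is arbitrary, $\{x_k\}$ is a Cauchy sequence. The last assertion follows from (3.3), since $E_k\le E_0+\theta_0$ and $\{x_k\}$ is bounded. □

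Our first method is a descent proximal-type method (DPTM). It maintains a residual $w_k$ at $x_k$ with weight $\lambda_k$, and we write $E_k=E(x_k,s_kw_k,v_k)$.

**Step (1)** Choose $\lambda_0\in C^0$. Set $w_0=T_{\lambda_0}(x_0)$ and $s_0=1$.

**Step (2)** Stop if $x_k\in\bar X$. Otherwise set $c=1$.

**Step (3)** Put $\bar\beta=c/(s_k+c)$. For $\beta\in[0,\bar\beta]$, let $\tau=\beta^3/c^2$ and

$$\varphi(x)=\max_{\nu\in[0,1],\ \lambda\in C^0}\nu\bigl(\langle T_\lambda(x_k)-T_{\lambda_k}(x_k),x-x_k\rangle-\tau\bigr).$$

Let $(x^+,g)$ be the solution of (3.2) with $g\in T_{\lambda_k}(x^+)+\partial\varphi(x^+)+N(x^+)$, and put $a(\beta)=\langle g,d\rangle+2\tau$. Select $\beta=\bar\beta$ if $a(\bar\beta)\le0$. Otherwise select a zero $\beta\in(0,\bar\beta)$ of $a$.

**Step (4)** Write

$$g=T_{\lambda_k}(x^+)+\nu\bigl(T_\lambda(x_k)-T_{\lambda_k}(x_k)\bigr)+\zeta, \tag{3.7}$$

where $(\nu,\lambda)$ attains the maximum in $\varphi(x^+)$ and $\zeta\in N(x^+)$. Put $\lambda^+=(1-\nu)\lambda_k+\nu\lambda$ and $w^+=T_{\lambda^+}(x^+)+\zeta$. Accept the trial if

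$$\sigma(T(x^+)d)<0\quad\text{and}\quad E(x^+,s^+w^+,v^+)+V_k(x^+)+\frac2{s^+}\le E_k+\frac2{s_k}. \tag{3.8}$$

In that case set $(x_{k+1},\lambda_{k+1},w_{k+1},s_{k+1},c_k)=(x^+,\lambda^+,w^+,s^+,c)$, update the markers, and return to Step (2). Otherwise halve $c$ and return to Step (3).

**Remark 3.1** For fixed $\beta$, the subproblem is a scalar monotone variational inequality of the form in Lemma 2.2. The penalty $\varphi$ changes the weight only if some criterion lags behind the weighted average by at least $\tau$. The representation (3.7) comes from the subdifferential rules for a maximum and for $\sigma$ composed with an affine map. Every trial has $s^+\ge s_k+c$ and $\tau=\beta/(s^+)^2$.

**Proposition 3.3** *Step (3) can always be carried out. Moreover, consider trials made at iterations $k_j$, not necessarily distinct, with step sizes tending to zero. If $x_{k_j}\to\bar x\notin\bar X$, then all but finitely many of these trials are accepted.*

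*Proof* By Lemma 2.2 and continuity of $J$ and $M_k$, the function $a$ is well defined and continuous. At $\beta=0$, (3.2) gives $a(0)=-\|d\|^2/c$. If $d=0$ there, then $g=0$, and (3.7) shows that $0$ is a residual at $x_k$. Step (2) excludes this. Thus $a(0)<0$, and the intermediate value theorem justifies the selection.

We next derive three estimates valid for every trial. Since $\langle\zeta,d\rangle\ge0$, (3.7) and monotonicity give

$$\langle g,d\rangle\ge\langle T_{\lambda_k}(x_k),d\rangle+\varphi(x^+)+\nu\tau .$$

By (2.1) and $\varphi\ge0$, this implies

$$\langle g-w_k,d\rangle\ge\nu\tau. \tag{3.9}$$

By the definition of $\varphi$ and $a(\beta)\le0$, it also implies

$$\sigma(T(x_k)d)\le\langle T_{\lambda_k}(x_k),d\rangle+\varphi(x^+)+\tau\le\langle g,d\rangle+\tau\le-\tau. \tag{3.10}$$

Either $s^+=s_k+c$ or $\langle g,d\rangle=-2\tau$. Use this and (3.9) in Proposition 3.1, together with $s_k\ge1$ and $(s^+-s_k)/(s^+)^2\le1/s_k-1/s^+$. The result is

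$$E(x^+,s^+g,v^+)+V_k(x^+)+\frac2{s^+}\le E_k+\frac2{s_k}-\frac{\nu}{(s^+)^2}. \tag{3.11}$$

Now consider the given trials. We omit the index $j$; all bounds below are uniform in $j$. The points $x_k$ and their markers are bounded, and $E_k+2/s_k\le E_0+2$. By (3.3), $s_kw_k$ is bounded, and hence so is $w_k$. Also $\beta\le c$.

Put $u=d+\beta x_k$ and pair (3.2) with $d$. By (3.9) and monotonicity of $M_k$,

$$\|u\|^2-\beta\langle Ju,x_k\rangle=\langle Ju,d\rangle\le-c\langle w_k,d\rangle-\beta\langle M_k(x_k),d\rangle .$$

So $\|u\|^2\le O(c)(\|u\|+c)$, which gives $d=O(c)$. Consequently $x^+\to\bar x$, and

$$\omega:=\sup_{\lambda\in C^0}\|T_\lambda(x^+)-T_\lambda(x_k)\|\to0,\qquad\|w^+-g\|\le2\nu\omega .$$

As $\bar x\notin\bar X$, Lemma 2.1 gives $\liminf\|w^+\|>0$. Hence $\liminf\|g\|>0$. On the other hand, $s^+g$ is bounded by (3.11) and (3.3). Therefore $s^+\le S$ for a constant $S$ and all large $j$.

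By (3.4), $\xi$ is bounded, so $d=\beta(\xi-x_k)=O(\beta)$. Now (3.10) yields

$$\sigma(T(x^+)d)\le-\tau+\omega\|d\|\le-\beta/S^2+O(\omega\beta)<0$$

for large $j$. Finally, $E$ is Lipschitz in $y$ on bounded sets, so replacing $g$ by $w^+$ changes the left side of (3.11) by $O(\nu\omega)$. For large $j$ this is at most $\nu/S^2$. Both conditions in (3.8) then hold. □

**Theorem 3.1** *The method (DPTM) is well defined, and each $x_{k+1}$ is a strict improvement of $x_k$.*

*Proof* Apply Proposition 3.3 with $k_j=k$ and step sizes $2^{-j}$. It shows that some trial is accepted. The first condition in (3.8) is strict improvement. □

**Theorem 3.2** *Under (H), the method (DPTM) either stops at a solution of (WVVI) or converges in norm to one. Without (H), the only other possibility is $\|x_k\|\to\infty$.*

*Proof* Suppose that the method does not stop. Condition (3.6) follows from (H) by (2.2). It also holds whenever $\{x_k\}$ has a bounded subsequence. So it suffices to assume (3.6).

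By (3.8), inequality (3.5) holds with $\theta_k=2/s_k$. Proposition 3.2 shows that $x_k\to\bar x$ in norm and that $\{s_kw_k\}$ is bounded.

Suppose that $\bar x\notin\bar X$. If $c_{k_j}\to0$ along a subsequence, the trials with step sizes $2c_{k_j}$ were rejected for all large $j$, contrary to Proposition 3.3. Hence $\inf_kc_k>0$. Then $s_k\to\infty$ and $w_k\to0$. Lemma 2.1 gives $\bar x\in\bar X$, a contradiction. □

When $T$ is a derivative, (H) can be replaced by the completeness assumption of [4].

**Corollary 3.1** *Let $T=F'$, where $F$ is continuously differentiable near $X_0$ and $C$-convex on $X_0$. Suppose that for every sequence in $X_0$ starting at $x_0$ with $F(x_{k+1})\le_CF(x_k)$ there is $p\in X_0$ with $F(p)\le_CF(x_k)$ for all $k$. Then (DPTM) stops at, or converges in norm to, a weakly efficient point of $F$ on $X_0$.*

*Proof* If the method does not stop, its iterates have such a lower bound $p$. By (2.1) and convexity, $\langle w_k,x_k-p\rangle\ge\langle\lambda_k,F(x_k)-F(p)\rangle\ge0$. So (3.6) holds with $R=\|p\|$, and the preceding proof applies. By convexity, every point of $\bar X$ is weakly efficient. □

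We now remove the line search. Fix $c_k>0$ with $\sum_kc_k=\infty$. The method with prescribed steps (DPTM′) is as follows.

**Step (1)** Choose $\lambda_0\in C^0$. Set $w_0=T_{\lambda_0}(x_0)$ and $s_0=0$.

**Step (2)** Stop if $x_k\in\bar X$. Otherwise put $c=c_k$ and $\bar\beta=c/(s_k+c)$.

**Step (3)** Find $\beta\in(0,\bar\beta]$, $\lambda\in C^0$, $x^+\in X_0$ and $g\in T_\lambda(x^+)+N(x^+)$ satisfying (3.2) and

$$\langle T_\lambda(x^+),d\rangle=\sigma(T(x^+)d),\qquad\langle g,d\rangle\le0,\qquad(\bar\beta-\beta)\langle g,d\rangle=0. \tag{3.12}$$

Set $(x_{k+1},\lambda_{k+1},w_{k+1},s_{k+1})=(x^+,\lambda,g,s^+)$, update the markers, and return to Step (2).

**Theorem 3.3** *Suppose that $T(x)$ is a compact operator for each $x\in X_0$, as it is when $\dim Y<\infty$. Then (DPTM′) is well defined, and each $x_{k+1}$ is an improvement of $x_k$. Under (H), the method stops at a solution of (WVVI) or converges in norm to one, and*

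$$\|w_k\|\le\frac{4R}{c_0+\dots+c_{k-1}}\qquad(k\ge1). \tag{3.13}$$

*Proof* Give $P=[0,\bar\beta]\times C^0$ the product of the usual and weak\* topologies. For $\pi=(\beta,\lambda)\in P$, let $(x^+_\pi,g_\pi)$ solve (3.2) with $g_\pi\in T_\lambda(x^+_\pi)+N(x^+_\pi)$, and put $d_\pi=x_\pi^+-x_k$.

Since $T(x)$ is compact, $\lambda\mapsto T_\lambda(x)$ is weak\*-to-norm continuous on $C^0$. By Lemma 2.2, $x^+_\pi$ depends norm-continuously on $\pi$, and by (3.2) so does $g_\pi$. Apply Lemma 2.3 to

$$\Phi(\pi,\pi')=\langle\lambda'-\lambda,T(x^+_\pi)d_\pi\rangle-(\beta'-\beta)\langle g_\pi,d_\pi\rangle .$$

We obtain $\pi$ for which the first condition of (3.12) holds and $\beta$ minimizes $\beta'\langle g,d\rangle$ over $\beta'\in[0,\bar\beta]$. If $\beta=0$, then $\langle g,d\rangle\ge0$ by minimality, while $\langle g,d\rangle=-\|d\|^2/c$ by (3.2). This gives $d=0$ and $g=0$, so $x_k\in\bar X$, which is excluded. Thus $\beta>0$, and minimality gives the other two conditions.

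By (2.1) and (3.12),

$$\langle w_k,d\rangle\le\langle T_{\lambda_k}(x^+),d\rangle\le\sigma(T(x^+)d)=\langle T_\lambda(x^+),d\rangle\le\langle g,d\rangle\le0 .$$

So $x^+$ is an improvement of $x_k$. Also $(s^+-s_k-c)\langle g,d\rangle=0$. Hence the bracket in Proposition 3.1 is nonpositive, and (3.5) holds with $\theta_k=0$.

Assume (H). Since $E_0=0$, (3.3) and (2.2) give $\frac14\|s_kw_k\|^2\le R\|s_kw_k\|$. As $s_k\ge c_0+\dots+c_{k-1}$, this proves (3.13). Proposition 3.2 and Lemma 2.1 give the convergence. □

**Remark 3.2** The constant $4$ in (3.13) cannot be replaced by a number below $1$. Take $X=Y=\mathbb R$, $X_0=[0,R]$ and $T\equiv-\varepsilon$, where $0<\varepsilon<R/(c_0+\dots+c_{k-1})$. The markers stay in $[0,R]$, so (3.2) gives $x_{j+1}\le x_j+c_j\varepsilon$. Thus $x_k<R$ and $|w_k|\ge\varepsilon$.

Step (3) of (DPTM′) is a fixed point problem in $(\beta,\lambda)$. In the Lipschitz Hilbert case, the same order of accuracy can be reached without implicit steps. The construction adapts the extragradient method [22]; for its residual analysis with one operator, see [23].

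**Theorem 3.4** *Let $X$ be a Hilbert space, and let $\|x\|\le D$ on $X_0$. Suppose that every $T_\lambda$, $\lambda\in C^0$, is $L$-Lipschitz, where $L,D>0$ are known. For each $\varepsilon>0$, the method below constructs a finite sequence of improvements from $x_0$ to a point with a residual of norm at most $\varepsilon$. It uses $O(1+LD/\varepsilon)$ evaluations of $T$ and strongly convex minimizations over $X_0$. The implied constant is absolute.*

*Proof* Put $\eta=2^{-15}$ and $c=\eta/L$. For $x\in X_0$, let $p=p(x)$ minimize

$$Q_1(z)=\sigma(T(x)(z-x))+\|z-x\|^2/(2c)$$

over $X_0$. Then $(x-p)/c\in T_{\lambda'}(x)+N(p)$ for some $\lambda'\in\partial\sigma(T(x)(p-x))$. Hence $\sigma(T(x)(p-x))\le-\|p-x\|^2/c$. By the Lipschitz condition, $p$ is an improvement of $x$ and has a residual of norm at most $2\|p-x\|/c$. By (2.1), $\|p-x\|\le c\|w\|$ for every residual $w$ at $x$.

First move to $p(x_0)$, which has a residual of norm at most $r_0=2D/c$. Then run one phase for each of the levels $r=r_0,r_0/2,\dots$ that exceeds $\varepsilon$.

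*Description of a phase.* It starts at a point $x$ with a residual $w$ of weight $\lambda$ and $\|w\|\le r$. Put $\mu=r/(16D)$, $\tau=cr^2/512$ and $b=w+\mu x$. We will maintain $\|b\|\le2r$, and hence $\|p(x)-x\|\le3cr$.

If $\|p(x)-x\|\le cr/4$, move to $p(x)$ and end the phase; the new residual has norm at most $r/2$. Otherwise let $\hat x$ be the projection of $x-cb$ onto $X_0$, and put

$$U(d)=\max\{\langle T_\lambda(\hat x),d\rangle,\ \sigma(T(\hat x)d)-\tau\}.$$

Move to the minimizer $x^+$ over $X_0$ of

$$Q_2(z)=U(z-x)+\tfrac\mu2\|z\|^2+\|z-x\|^2/(2c).$$

Write $d=x^+-x$ and $g=-d/c$. There are $\nu\in[0,1]$ and $\lambda'\in C^0$ such that $\lambda^+=(1-\nu)\lambda+\nu\lambda'$ satisfies

$$g\in T_{\lambda^+}(\hat x)+\mu x^++N(x^+),\qquad U(d)=\langle T_{\lambda^+}(\hat x),d\rangle-\nu\tau. \tag{3.14}$$

Put $b^+=g+T_{\lambda^+}(x^+)-T_{\lambda^+}(\hat x)$. Then $w^+=b^+-\mu x^+$ is a residual at $x^+$ with weight $\lambda^+$. Repeat with these data.

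*Size of the step.* Strong convexity gives $\|x^+-p\|^2/c\le(Q_2-Q_1)(p)-(Q_2-Q_1)(x^+)$. We have $\|\hat x-x\|\le2cr$ and $\sigma(T(\hat x)\,\cdot)-\tau\le U\le\sigma(T(\hat x)\,\cdot)$. So $t=\|x^+-p\|/(cr)$ satisfies

$$t^2\le\tfrac1{512}+2\eta(6+t)+\tfrac t{16}.$$

This forces $t<1/8$, and therefore $r/8\le\|g\|\le4r$. Since projections are nonexpansive, $\|x^+-\hat x\|\le c\|b-g\|\le6cr$. Consequently

$$\|b^+-g\|\le\eta\|b-g\|,\qquad\sup_{\lambda''\in C^0}|\langle T_{\lambda''}(x^+)-T_{\lambda''}(\hat x),d\rangle|\le24\eta cr^2\le\tau/2. \tag{3.15}$$

*Improvement.* By (3.14),

$$U(d)\le\langle T_{\lambda^+}(\hat x),d\rangle\le-c\|g\|^2+cr\|g\|/16\le-c\|g\|^2/2\le-4\tau .$$

By (3.15), $\sigma(T(x^+)d)\le U(d)+3\tau/2<0$.

*Length of the phase.* From $U(d)\ge\langle T_\lambda(\hat x),d\rangle$ and (3.14) we get $\nu\langle T_{\lambda'}(\hat x)-T_\lambda(\hat x),d\rangle\ge\nu\tau$. By (3.15), it follows that $\langle T_{\lambda^+}(x^+)-T_\lambda(x^+),d\rangle\ge0$. Now (2.1) gives $\langle w^+-w,d\rangle\ge0$, that is, $\langle b-b^+,g\rangle\ge c\mu\|g\|^2$. Hence

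$$\|b\|^2-\|b^+\|^2=2\langle b-b^+,g\rangle+\|b-g\|^2-\|b^+-g\|^2\ge c\mu r^2/32 .$$

So the bound $\|b\|\le2r$ is maintained, and the phase has at most $128/(c\mu)=2048D/(cr)$ such steps. Since $D/(cr)\ge1/2$, its total cost is $O(D/(cr))$. The sum of $1/r$ over the levels used is at most $2/\varepsilon$, which proves the bound. □

**Remark 3.3** A residual of norm $\varepsilon$ bounds the duality gap of a bilinear saddle problem by $2D\varepsilon$. Deterministic first-order methods need order $LD^2/\gamma$ evaluations to reach gap $\gamma$ on such problems in high dimension [24]. So the order in Theorem 3.4 is optimal even for one criterion and without the requirement of improvement.

The next example shows that neither arbitrary weights nor steepest improvement alone gives convergence.

**Example 3.1** Let $X=\mathbb R^2$, identified with $\mathbb C$, and $X_0=\{|x|\le2\}$. Let $Y=\mathbb R^2$, $C=\mathbb R^2_+$, and take the two monotone criteria $i(x-1)$ and $i(x+1)$. The scalarized operators are $i(x-p)$ with $p\in[-1,1]$, and $\bar X=[-1,1]$.

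(a) With the Euclidean Bregman function, regularization parameter $1$ and weights $p_k=(-1)^k$, the iteration of [8] is $x_{k+1}+i(x_{k+1}-p_k)=x_k$. From $x_0=-(1+2i)/5$ it gives $x_k=(-1)^kx_0$. Neither cluster point is a solution. So Theorems 3.2–3.4 of [8] need a further hypothesis.

(b) Use (3.2) with $\beta=0$ and $c=1$, and choose $\lambda$ by the first condition of (3.12). Such steps exist by the proof of Theorem 3.3, and they are improvements. When $x_{k+1}$ is interior to $X_0$, the step reads

$$x_k=x_{k+1}+i(x_{k+1}-Qx_{k+1}),$$

where $Q$ is the projection onto $[-1,1]$. In particular, from $x_0\notin\bar X$ the sequence never enters $\bar X$.

Suppose that it converges. Its limit lies in $\bar X$ by Lemma 2.1, so the displayed relation eventually holds. If $|\operatorname{Re}x_{k+1}|\le1$, then $x_{k+1}=x_k+\operatorname{Im}x_k$ with $\operatorname{Im}x_k\ne0$. So the sequence cannot remain in this strip, and by symmetry we may take the limit to be $1$. If $\operatorname{Re}x_{k+1}\ge1$, then $x_{k+1}-1=(x_k-1)/(1+i)$. This rotates by $-\pi/4$, so the sequence cannot remain in that half-plane either.

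Hence $\operatorname{Re}x_k\ge1>\operatorname{Re}x_{k+1}$ for arbitrarily large $k$, and then $\operatorname{Im}x_{k+1}<0$. But if $\operatorname{Re}x<1$ and $\operatorname{Im}x<0$, then $(x-1)/(1+i)$ has negative real part. So the sequence remains in the strip from then on, a contradiction.

**Example 3.2** For any method of improvements, (H) cannot be weakened to $\bar X\ne\emptyset$. Let $X_0=\mathbb R^2$, $C=\mathbb R^2_+$ and $T=F'$, where $F(u,v)=(\exp(-u)+v,\ v^2)$. Then $\bar X=\{v=0\}$, and $F_1>0$ on $\bar X$. Improvements starting from $(1,-1)$ keep $F_1\le\exp(-1)-1<0$, so they cannot converge to a solution.

## 4 Conclusions

For a continuous $C$-monotone problem on a reflexive Banach space satisfying (H), every feasible point is the start of a sequence of strict Pareto improvements that terminates at, or converges in norm to, a weak solution. A proximal-type method generates this sequence. The nested level sets of vector optimization are replaced by an energy that charges for the motion of the markers. For bounded feasible sets, reflexivity is necessary: by James's theorem, in any other space some constant scalar problem on the unit ball has no solution.

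We assumed that the subproblems are solved exactly. We proved no rate for the line search method, and Theorem 3.4 concerns finite accuracy only. It remains open whether one explicit method can combine improvement, norm convergence and the optimal number of evaluations.
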